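\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\title{A converse to the Rayleigh--Ritz principle and the optimality of pole interpolation for families of coupled systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed finite-dimensional subsystem with positive definite stiffness and mass matrices is to be replaced by a small model of the same kind. The model must reproduce the eigenvalues below $\Lambda$ whatever subsystem with semidefinite stiffness and mass is attached to it. It is shown that every model that always gives upper bounds is dominated, for all attached subsystems and all these eigenvalues simultaneously, by a Ritz model of no larger size. Its subspace is generated by tangential interpolation of the resolvent at points of $[0,\Lambda]$. For models with errors of either sign, the same holds up to a factor of three in the worst-case error. A semidefinite program gives a model whose number of internal variables is at most eleven times the smallest possible, at the price of a logarithmic factor in the error. These results need no spectral gap. For the Laplace operator with a smooth closed interface, the smallest number of internal variables is determined asymptotically, including the constant.
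\end{abstract}

\section{Introduction}

When one part of a vibrating system is modified many times and the rest is not, it pays to replace the unchanging part by a small model. Hannukainen, Malinen, and Ojalammi \cite{HMO} study this situation for the eigenvalues $\lambda\in(0,\Lambda)$ of the positive definite problem
\begin{equation}\label{eq:block}
\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}x_1\\x_2\end{bmatrix}
=\lambda
\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}
\begin{bmatrix}x_1\\x_2\end{bmatrix}.
\end{equation}
The \emph{interior} blocks $A_{11},M_{11}$ vary. The \emph{exterior} blocks $A_{22},M_{22}$ and the $p$-dimensional range of the coupling blocks are fixed. Their condensed pole interpolation (CPI) method restricts $x_2$ to a subspace spanned by the exterior eigenvectors up to $\gamma\Lambda$ and by $pN$ samples of the resolvent at $N$ points of $(0,\Lambda)$. The error bound decays exponentially in $N$ for $\gamma>5/4$, and the subspace is then compressed by singular value decomposition (SVD).

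This raises the question of what the best replacement of a given exterior is, and how small it can be. A replacement need not come from a subspace at all: any pair of small stiffness and mass matrices with the same interface is a candidate. In this article, all such \emph{models} are compared with each other. The matrices of the exterior and of the models are positive definite, and those of the interiors are arbitrary semidefinite ones. The error of a model is its largest relative eigenvalue error below $\Lambda$ over all interiors, and its \emph{order} is the number of its internal variables. There are three results.

\begin{enumerate}
\item \emph{The Rayleigh--Ritz principle has a converse} (Theorem~\ref{th:main}). Suppose that a model gives upper bounds for the eigenvalues below $\Lambda$ for every interior. Then one linear map, independent of the frequency and of the interior, carries the model into the exterior, preserves the interface values, and does not increase the dynamic energy. Its range can be taken to be generated by tangential pole interpolation in $[0,\Lambda]$. The resulting Ritz model is no larger than the given one, and it is at least as accurate \emph{for every interior and every eigenvalue below $\Lambda$}. For models with errors of either sign, a factor of three is lost in the worst-case error (Corollary~\ref{cor:two}).

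\item \emph{A nearly optimal model can be computed for each exterior} (Theorem~\ref{th:sdp}). If some model of order $k$ has small error $\eps$, then a semidefinite program, a matrix exponential, and an SVD give a Ritz model of order at most $11k$ and error at most $C\eps\ln(1/\eps)$. The constant $C$ is absolute. It does not depend on dimensions, spectral gaps, or condition numbers.

\item \emph{The optimal order obeys a Weyl law on the interface} (Theorem~\ref{th:weyl}). For the Laplace operator on a smooth domain in $\R^d$ with a closed interface $\Gamma$, the least order that gives error $\eps$ is asymptotic to an explicit constant times $|\Gamma|(\Lambda^2/\eps)^{(d-1)/4}$ as $\eps\to0$.
\end{enumerate}

Earlier work in substructuring analyses particular subspaces. Component mode synthesis (CMS) and its multilevel version use low eigenvectors of the substructures \cite{CB,BL}, and error bounds are given in \cite{Bou,EV}. Enrichment by derivatives of the resolvent is studied in \cite{KXS,KB}, and an overlapping version of CPI in \cite{HMO2}. The best choice among the substructure modes is considered in \cite{BGP,BaiLiao}. For band structure computations, \cite{Sri} uses Kolmogorov widths to compare subspaces. We know of no earlier result that compares a substructuring method with all models of the same size.

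Tangential interpolation is a standard tool of model reduction \cite{GVV}, and it appears in the necessary conditions for $\mathcal H_2$-optimality \cite{GAB}. Those conditions concern the minimisers of one error norm, whereas Theorem~\ref{th:main} applies to every model that gives upper bounds. The closest mathematical result is Ameur's theorem that Hilbert couples are exact Calder\'on couples \cite{Am}. After passing to adjoints, it gives the existence of the linear map for a scalar interface and an interval on which the pencils are definite. Here the interface has any dimension and the interval contains resonances. Our proof is different, and it uses the classical deflation of neutral subspaces of symmetric pencils; see \cite{GLR}.

The article is organised as follows. Section~\ref{sec:back} fixes the setting, and Section~\ref{sec:main} proves the optimality of pole interpolation. Eigenvalue errors are converted to eigenvector errors in Section~\ref{sec:vec}. This leads to the dimension reduction method of Section~\ref{sec:sdp}. The Laplace operator is treated in Section~\ref{sec:weyl}.

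\section{Background}\label{sec:back}

All spaces are real, and they are finite-dimensional until Section~\ref{sec:weyl}. For a symmetric bilinear form $f$ we write $f[x]=f(x,x)$. By $\nu(f)$ and $\bar\nu(f)$ we denote the largest dimensions of subspaces on which $f$ is negative definite and negative semidefinite, respectively. The condition $\nu(f)\ge n$ is open, and the condition $\bar\nu(f)\ge n$ is closed. The bound $\Lambda>0$ is fixed.

\subsection{Exteriors, models, and interiors}

Let $U=\R^p$ be the interface space. A \emph{model} is a quadruple $\Sigma=(H,a,m,\tau)$ where $a,m$ are positive definite forms on $H$ and $\tau:H\to U$ is linear. Write
\[
q_\lambda:=a-\lambda m,\qquad H_0:=\ker\tau,
\]
and call $\dim H_0$ the \emph{order} of $\Sigma$. An \emph{exterior} is a model whose $\tau$ is onto. Restricting $a,m,\tau$ to a subspace $V\subset H$ gives the \emph{Ritz model} $\Sigma_V$. Objects related to a second model $\tilde\Sigma$ carry a tilde.

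An \emph{interior} $\I$ is a pair of positive semidefinite forms $a_1,m_1$ on $\R^{n_1}\times U$, $n_1\ge0$, that are definite on $\R^{n_1}\times\{0\}$. The coupled system has the forms
\[
a_1[(x_1,\tau x)]+a[x]\quad\text{and}\quad m_1[(x_1,\tau x)]+m[x]\qquad\text{on }\R^{n_1}\times H.
\]
Finite element assembly produces this structure when the elements are divided between two subdomains. Let $\lambda_j(\I,\Sigma)$ be the eigenvalues of the coupled system in non-decreasing order, with value $\infty$ when $j$ exceeds its dimension. Put $\lambda^\Lambda_j:=\min(\lambda_j,\Lambda)$. We write
\[
\Sigma\preceq\tilde\Sigma\quad\text{if}\quad
\lambda_j^\Lambda(\I,\Sigma)\le\lambda_j^\Lambda(\I,\tilde\Sigma)\quad\text{for all }\I\text{ and }j.
\]
The Rayleigh--Ritz principle says that $\Sigma\preceq\Sigma_V$. For a fixed exterior $\Sigma$, define
\begin{equation}\label{eq:err}
\err(\tilde\Sigma):=\sup_{\I,j}\left|\ln\frac{\lambda_j^\Lambda(\I,\tilde\Sigma)}{\lambda_j^\Lambda(\I,\Sigma)}\right|,
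\end{equation}
and let $k_*(\eps)$ be the least order of a model with $\err(\tilde\Sigma)\le\eps$. Eigenvalues are compared index by index, so missing and spurious eigenvalues count as errors.

A model with finite error has $\tilde\tau$ onto. Indeed, take $n_1=0$, $a_1=0$, $m_1[u]=t|u|^2$, and let $t\to\infty$. Then $\lambda_p(\I,\Sigma)\to0$, while $\lambda_p(\I,\tilde\Sigma)$ stays away from zero if $\tilde\tau$ has rank less than $p$.

For $\eps\ge0$, the \emph{stiffened} model is $\Sigma^\eps:=(H,e^\eps a,e^{-\eps}m,\tau)$. Its pencil is $q^\eps_\lambda=e^\eps q_{\lambda e^{-2\eps}}$, and the min--max principle gives
\begin{equation}\label{eq:stiff}
\lambda_j(\I,\Sigma)\le\lambda_j(\I,\Sigma^\eps)\le e^{2\eps}\lambda_j(\I,\Sigma).
\end{equation}

\subsection{Schur complements and transplantations}

Let $(\mu_i,v_i)$ be the eigenpairs of $(a,m)$ on $H_0$ with $m(v_i,v_l)=\delta_{il}$. The numbers $\mu_i$ are called the \emph{poles} of $\Sigma$. Put $K(\lambda):=\#\{i:\mu_i<\lambda\}$ and
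\[
N_\lambda:=\{x\in H:\ q_\lambda(x,y)=0\text{ for all }y\in H_0\}.
\]
The exterior part of any coupled eigenvector with eigenvalue $\lambda$ lies in $N_\lambda$. If $\lambda$ is not a pole, then $H=N_\lambda\oplus H_0$, and the Schur complement on $\tau H$ is defined by $S(\lambda)[\tau x]:=q_\lambda[x]$ for $x\in N_\lambda$. For any form $X$ on $U$,
\begin{equation}\label{eq:inertia}
\nu(q_\lambda+X\circ\tau)=K(\lambda)+\nu\big((S(\lambda)+X)|_{\tau H}\big).
\end{equation}

A \emph{transplantation} from $\tilde\Sigma$ to $\Sigma$ is a linear map $\Phi:\tilde H\to H$ such that
\begin{equation}\label{eq:trans}
\tau\Phi=\tilde\tau\quad\text{and}\quad q_\lambda[\Phi x]\le\tilde q_\lambda[x]\quad\text{for all }x\in\tilde H,\ \lambda\in[0,\Lambda].
\end{equation}
The inequality is affine in $\lambda$, so it suffices to check it at $\lambda=0$ and $\lambda=\Lambda$.

\begin{lemma}\label{lem:easy}
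If $\Phi$ is a transplantation from $\tilde\Sigma$ to $\Sigma$ and $\range\Phi\subset V$, then $\Sigma_V\preceq\tilde\Sigma$.
\end{lemma}
\begin{proof}
We have $\lambda_j<\lambda$ exactly when the coupled pencil at $\lambda$ is negative definite on some $j$-dimensional subspace. For $\lambda\le\Lambda$, the map $(x_1,x)\mapsto(x_1,\Phi x)$ does not increase the value of this pencil. Hence it is injective on a negative definite subspace, and the image is again negative definite.
\end{proof}

The same proof works if $\Phi$ depends on $\lambda$. It also works for indefinite $a_1,m_1$ as long as the coupled forms are positive definite.

\subsection{Interpolation spaces}

Let $A,M,B^T$ be the matrices of $a,m,\tau$. A subspace $V\subset H$ is an \emph{interpolation space} if there are a basis $x_1,\dots,x_r$ of $V$ and points $\xi_1,\dots,\xi_r\in[0,\Lambda]$ such that
\begin{equation}\label{eq:interp}
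(A-\xi_iM)x_i\in\range B+M\spn\{x_1,\dots,x_{i-1}\},\qquad i=1,\dots,r.
\end{equation}
If the points are distinct, a triangular change of basis turns this into
\[
(A-\xi_iM)x_i=Bu_i,\qquad u_i\in U.
\]
Then each $x_i$ is either a sample of the resolvent in a single direction or, when $u_i=0$, an eigenvector of $(A,M)$. These are the two kinds of vectors used in CPI. Repeated points correspond to Hermite interpolation.

\section{Optimality of pole interpolation}\label{sec:main}

Let $\Sigma$ be an exterior and $\tilde\Sigma$ a model. We compare them through the \emph{glued pencil}
\[
g_\lambda[(x,\tilde x)]:=q_\lambda[x]-\tilde q_\lambda[\tilde x]\qquad\text{on}\qquad
Z:=\{(x,\tilde x)\in H\times\tilde H:\ \tau x=\tilde\tau\tilde x\}.
\]
The first lemma turns a comparison over all interiors into a statement about inertia.

\begin{lemma}\label{lem:test}
Let $\eps\ge0$, and assume that $\lambda_j^\Lambda(\I,\Sigma)\le e^\eps\lambda_j^\Lambda(\I,\tilde\Sigma)$ for all $j$ and all interiors with $n_1=0$. If $\lambda\in(0,\Lambda]$ is not a pole of $\Sigma$ or $\tilde\Sigma^\eps$, then
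\begin{equation}\label{eq:test}
\tilde K^\eps(\lambda)+\nu\big(\tilde S^\eps(\lambda)-S(\lambda)\big)\le K(\lambda),
\end{equation}
where the difference is taken on $\tilde\tau\tilde H$. Moreover, the glued pencil of $\Sigma$ and $\tilde\Sigma^\eps$ satisfies $\bar\nu(g_\lambda)\ge\dim\tilde H$ for all $\lambda\in[0,\Lambda]$.
\end{lemma}
\begin{proof}
Let $X=-S(\lambda)$, and let $j$ be the left hand side of \eqref{eq:test}. We may assume $j\ge1$. By \eqref{eq:inertia}, the form $\tilde q^\eps_\lambda+X\circ\tilde\tau$ is negative definite on a $j$-dimensional subspace $L\subset\tilde H$. Define a form on $\tilde\tau L$ by
\[
X_+[u]:=\min\{\lambda e^{-\eps}\tilde m[x]:\ x\in L,\ \tilde\tau x=u\}.
\]
Both $X_+$ and $X_+-X$ are positive definite on $\tilde\tau L$. They remain so on $U$ if $X_+$ is extended by a sufficiently large multiple of the identity on the orthogonal complement of $\tilde\tau L$. Hence $a_1=X_+$ and $m_1=(X_+-X)/\lambda$ define an interior $\I$. For $0\ne x\in L$ and $u=\tilde\tau x$,
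\begin{align*}
e^\eps(\tilde a[x]+a_1[u])-\lambda(\tilde m[x]+m_1[u])
&=e^\eps\tilde a[x]-\lambda\tilde m[x]+X[u]+(e^\eps-1)X_+[u]\\
&\le\tilde q^\eps_\lambda[x]+X[u]<0.
\end{align*}
Thus $\lambda_j(\I,\tilde\Sigma)<e^{-\eps}\lambda$, and the assumption gives $\lambda_j(\I,\Sigma)<\lambda$. Since $a_1-\lambda m_1=X$, this means that $j\le\nu(q_\lambda+X\circ\tau)=K(\lambda)$.

The form $g_\lambda$ is the direct sum of $q_\lambda|_{H_0}$, $-\tilde q^\eps_\lambda|_{\tilde H_0}$, and $S(\lambda)-\tilde S^\eps(\lambda)$ on $\tilde\tau\tilde H$. Therefore
\[
\bar\nu(g_\lambda)=K(\lambda)+\dim\tilde H-\tilde K^\eps(\lambda)-\nu\big(\tilde S^\eps(\lambda)-S(\lambda)\big)\ge\dim\tilde H.
\]
The finitely many excluded values of $\lambda$ follow by closedness.
\end{proof}

The inertia condition provides a large nonpositive subspace for each $\lambda$ separately. The next lemma is the central step. It shows that one subspace works for all $\lambda$, although the pencil is indefinite and the problem is not convex. The idea is to soften the model as far as the inertia condition allows, and to show that what remains is a Ritz model.

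\begin{lemma}\label{lem:core}
If $\bar\nu(g_\lambda)\ge\dim\tilde H$ for all $\lambda\in[0,\Lambda]$, then there is a transplantation from $\tilde\Sigma$ to $\Sigma$ whose range is an interpolation space.
\end{lemma}
\begin{proof}
Put $n=\dim\tilde H$, and let $\pi:Z\to\tilde H$ be the projection $\pi(x,\tilde x)=\tilde x$. Its kernel is $H_0\times\{0\}$.

\emph{Step 1: maximal softening.} Let $\mathcal D$ be the set of forms $d_\lambda$ on $\tilde H$, affine in $\lambda$, such that
\[
d_\lambda\ge0\quad\text{and}\quad\bar\nu(g_\lambda+d_\lambda\circ\pi)\ge n\qquad\text{for all }\lambda\in[0,\Lambda].
\]
This set is closed and contains zero. To see that it is bounded, choose $\delta\in(0,\Lambda)$ so that $q_\lambda$ is positive definite for $\lambda\le\delta$. For $\lambda\in[0,\delta]$, a nonpositive subspace of $g_\lambda+d_\lambda\circ\pi$ meets $\ker\pi$ trivially. If it has dimension $n$, it projects onto $\tilde H$. Hence $0\le d_\lambda\le\tilde q_\lambda$ for $\lambda=0$ and $\lambda=\delta$, and these two values determine $d$.

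Choose $d\in\mathcal D$ that maximises $\tr(d_0+d_\Lambda)$ in some fixed basis, and write
\[
G_\lambda:=g_\lambda+d_\lambda\circ\pi=G_0-\lambda J.
\]
The argument just given also shows that
\begin{equation}\label{eq:inj}
\pi\text{ is injective on every subspace on which }G_0\le0.
\end{equation}

\emph{Step 2: deflation.} Call linearly independent vectors $w_1,\dots,w_r\in Z$ a \emph{chain} if all $G_\lambda$ vanish on their span $W$ and there are $\xi_i\in[0,\Lambda]$ with
\begin{equation}\label{eq:chain}
G_{\xi_i}(w_i,\cdot)\in\spn\{J(w_l,\cdot):\ l<i\},\qquad i=1,\dots,r.
\end{equation}
Here the functionals act on all of $Z$. Take a chain of maximal length $r\ge0$. By \eqref{eq:inj}, $r\le n$. We claim that $r=n$, and assume to the contrary that $\hat n:=n-r\ge1$.

Let $W^\perp:=\{z\in Z:J(z,W)=0\}$, which contains $W$. By \eqref{eq:chain}, $G_\lambda(W,W^\perp)=0$ for all $\lambda$. Thus $G_\lambda$ and $J$ induce forms $\hat G_\lambda$ and $\hat J$ on $\hat Z:=W^\perp/W$.

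If $\lambda\notin\{\xi_i\}$, then the functionals $G_\lambda(w_i,\cdot)$ and $J(w_i,\cdot)$ have the same span, by the triangular structure of \eqref{eq:chain}. So $W^\perp$ is the $G_\lambda$-orthogonal complement of the neutral subspace $W$. It follows that $G_\lambda$ is the direct sum of $\hat G_\lambda$, of $r_0$ zero forms on lines, and of $r-r_0$ hyperbolic planes, where $r_0=\dim(W\cap\ker G_\lambda)$. Therefore $\bar\nu(G_\lambda)=r+\bar\nu(\hat G_\lambda)$. By closedness,
\begin{equation}\label{eq:hat}
\bar\nu(\hat G_\lambda)\ge\hat n\qquad\text{for all }\lambda\in[0,\Lambda].
\end{equation}

For each $\xi\in[0,\Lambda]$, the form $\hat J$ is definite on $\K_\xi:=\ker\hat G_\xi$. Otherwise there is $w\in W^\perp\setminus W$ with $J[w]=0$ and $G_\xi(w,W^\perp)=0$. The latter condition puts $G_\xi(w,\cdot)$ in the span of the $J(w_l,\cdot)$. All $G_\lambda$ vanish on $W+\R w$, so $w$ would extend the chain.

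\emph{Step 3: critical points.} Call $\xi\in[0,\Lambda]$ \emph{critical} if $\nu(\hat G_\xi)<\hat n$. Then $\K_\xi\neq\{0\}$ by \eqref{eq:hat}. On $\K_\xi$ we have $\hat G_\lambda=-(\lambda-\xi)\hat J$, which is positive definite for $\lambda$ on one side of $\xi$ and negative definite on the other.

Take $\lambda$ close to $\xi$ on the first side. Then $\hat G_\lambda$ is positive definite on the sum of $\K_\xi$ and a maximal positive subspace of $\hat G_\xi$. This gives $\bar\nu(\hat G_\lambda)\le\nu(\hat G_\xi)<\hat n$. By \eqref{eq:hat}, that side lies outside $[0,\Lambda]$. Hence a critical point $\xi$ is an endpoint, and $\hat G_\lambda$ is negative definite on $\K_\xi$ for $\lambda\in[0,\Lambda]\setminus\{\xi\}$.

Let $\mathcal N$ be a maximal negative subspace of $\hat G_\xi$. Then $\dim(\mathcal N\oplus\K_\xi)\ge\hat n$. There is $c>0$ such that, for $\lambda\in[0,\Lambda]$ close to $\xi$,
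\begin{equation}\label{eq:neg}
\hat G_\lambda[y+w]\le-c\big(|y|^2+|\lambda-\xi|\,|w|^2\big),\qquad y\in\mathcal N,\ w\in\K_\xi,
\end{equation}
because the cross term is $O(|\lambda-\xi|\,|y|\,|w|)$.

\emph{Step 4: further softening.} We choose $\ell(\lambda)\in\{\lambda,\Lambda-\lambda\}$ and a functional $f\ne0$ on $\tilde H$ that vanishes on $\pi W$. Let $\hat f$ be the functional that $f\circ\pi$ induces on $\hat Z$. We require that
\begin{equation}\label{eq:choice}
\ell(\xi)=0\quad\text{or}\quad\hat f(\K_\xi)=0\qquad\text{at each critical point }\xi.
\end{equation}
If at most one endpoint is critical, let $\ell$ vanish there and take any such $f$. One exists because $r<n$.

If both endpoints are critical, take $\ell(\lambda)=\lambda$. The form $\hat G_0$ has kernel $\K_0$ and is negative definite on $\K_\Lambda$. So the sum $\K_0+\K_\Lambda$ is direct, and $\hat G_0\le0$ on it. By \eqref{eq:inj}, its preimage in $W^\perp$ has dimension at most $n$. Since $\K_0\ne\{0\}$, the preimage of $\K_\Lambda$ has dimension less than $n$. We let $f$ vanish on the image of this preimage under $\pi$.

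By \eqref{eq:choice}, near a critical point we have $\ell(\lambda)\hat f(y+w)^2\le C(|y|^2+|\lambda-\xi|\,|w|^2)$. Outside small neighbourhoods of the critical points, $\nu(\hat G_\lambda)\ge\hat n$ holds on a compact set. Together with \eqref{eq:neg}, this shows that for small $t>0$,
\[
\bar\nu\big(\hat G_\lambda+t\ell(\lambda)\hat f^2\big)\ge\hat n\qquad\text{for all }\lambda\in[0,\Lambda].
\]
The preimages in $W^\perp$ of the corresponding nonpositive subspaces have dimension at least $n$. Hence $d+t\ell f^2\in\mathcal D$, which contradicts the choice of $d$. Thus $r=n$.

\emph{Step 5: the transplantation.} By \eqref{eq:inj}, $W=\{(\Phi\tilde x,\tilde x):\tilde x\in\tilde H\}$ for a linear map $\Phi$ with $\tau\Phi=\tilde\tau$. Since $G_\lambda$ vanishes on $W$,
\[
q_\lambda[\Phi\tilde x]=\tilde q_\lambda[\tilde x]-d_\lambda[\tilde x]\le\tilde q_\lambda[\tilde x],\qquad\lambda\in[0,\Lambda].
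\]
Write $w_i=(x_i,\tilde x_i)$, and evaluate \eqref{eq:chain} at $(y,0)$ with $y\in H_0$. This gives $q_{\xi_i}(x_i,y)=m(z_i,y)$ for some $z_i\in\spn\{x_l:l<i\}$ independent of $y$, which is \eqref{eq:interp}. Deleting each $x_i$ that depends linearly on its predecessors leaves a basis of $\range\Phi$ with the same property.
\end{proof}

The main result follows from these two lemmas.

\begin{theorem}\label{th:main}
For an exterior $\Sigma$ and a model $\tilde\Sigma$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Sigma\preceq\tilde\Sigma$.
\item[(b)] The glued pencil satisfies $\bar\nu(g_\lambda)\ge\dim\tilde H$ for all $\lambda\in[0,\Lambda]$.
\item[(c)] There is a transplantation from $\tilde\Sigma$ to $\Sigma$.
\item[(d)] There is such a transplantation whose range $V$ is an interpolation space.
\end{enumerate}
In case (d), the dimension and the order of $\Sigma_V$ do not exceed those of $\tilde\Sigma$, and
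\[
\lambda_j^\Lambda(\I,\Sigma)\le\lambda_j^\Lambda(\I,\Sigma_V)\le\lambda_j^\Lambda(\I,\tilde\Sigma)\qquad\text{for all }\I\text{ and }j.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:test} with $\eps=0$ shows that (a) implies (b). By Lemma~\ref{lem:core}, (b) implies (d), which contains (c). Lemma~\ref{lem:easy} shows that (c) implies (a), and it gives the last inequality. The claim on the order follows from $V\cap H_0=\Phi\tilde H_0$.
\end{proof}

\begin{corollary}\label{cor:two}
Let $\Sigma$ be an exterior and $\eps\ge0$.
\begin{enumerate}
\item[(i)] If a model of order $k$ has error at most $\eps$, then there is an interpolation space $V$ such that $\Sigma_V$ has order at most $k$ and error at most $3\eps$.
\item[(ii)] If a Ritz model $\Sigma_V$ has error at most $\eps$, then there is a transplantation from $\Sigma^\eps$ to $\Sigma_V$. Conversely, such a transplantation implies $\err(\Sigma_V)\le2\eps$.
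\end{enumerate}
\end{corollary}
\begin{proof}
For (i), Lemmas~\ref{lem:test} and~\ref{lem:core} give an interpolation space with $\Sigma_V\preceq\tilde\Sigma^\eps$ and order at most $k$. By \eqref{eq:stiff},
\[
\lambda_j^\Lambda(\I,\Sigma_V)\le e^{2\eps}\lambda_j^\Lambda(\I,\tilde\Sigma)\le e^{3\eps}\lambda_j^\Lambda(\I,\Sigma).
\]
For (ii), finite error implies $\tau V=U$. We may thus apply the same lemmas with $\Sigma_V$ as the exterior and $\Sigma$ as the model. The converse follows from Lemma~\ref{lem:easy} and \eqref{eq:stiff}.
\end{proof}

\begin{remark}
In problem \eqref{eq:block}, take $A=A_{22}$, $M=M_{22}$, and let the columns of $B$ be a basis of $\range[A_{21}\ M_{21}]$. The interior forms are then indefinite, but Lemma~\ref{lem:easy} still applies. So for \emph{any} subspace $V_2$ used for $x_2$, there is an interpolation space of no larger dimension whose Ritz values below $\Lambda$ are at least as good for every version of \eqref{eq:block}. In particular, this holds for the CPI subspace, with or without SVD truncation. Exterior eigenvectors above $\Lambda$ are never needed.
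\end{remark}

\begin{remark}
Transplantations preserve interface values, so they can be applied to several substructures at once. Suppose that a system is assembled from an interior and any number of exteriors, and that each exterior is replaced by a Ritz model with error at most $\eps$. By Corollary~\ref{cor:two}(ii), the total error is at most $2\eps$, independently of the number of substructures.
\end{remark}

\section{Bound for the eigenvector error}\label{sec:vec}

Theorem~\ref{th:main} does not say where the interpolation points lie. To compute a good model, we pass from eigenvalue errors to a condition that can be relaxed to a convex one. In clustered spectra, a Ritz model can have accurate eigenvalues and still miss an eigenvector completely. The next lemma shows that this can be repaired by increasing the order by a fixed factor.

Put $\|x\|_\lambda^2:=a[x]+\lambda m[x]$. For a subspace $V$ with $\tau V=U$, define
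\[
Y_V[x]:=\min\{a[x-v]:\ v\in V,\ \tau v=\tau x\}.
\]
This is a positive semidefinite quadratic form. It vanishes on $V$ and decreases when $V$ grows. On $H_0$ it is the squared $a$-distance to $V\cap H_0$.

\begin{lemma}\label{lem:vec}
There is an absolute constant $C_1$ with the following property. Let $0<\eps\le1/4$, and let $\Sigma_V$ have order $k$ and error at most $\eps$. Then $K(\Lambda/2)\le k$, and there is $V'\supset V$ such that $\Sigma_{V'}$ has order at most $5k$ and
\begin{equation}\label{eq:vec}
(1-\lambda/\Lambda)\,Y_{V'}[x]\le C_1\eps\|x\|_\lambda^2\qquad\text{for all }\lambda\in[0,\Lambda],\ x\in N_\lambda.
\end{equation}
\end{lemma}
\begin{proof}
In this proof, $c$ and $C$ are positive absolute constants. By Corollary~\ref{cor:two}(ii), there is $\Phi:H\to V$ with $\tau\Phi=\tau$ and
\begin{equation}\label{eq:Phi}
q_\lambda[\Phi x]\le e^\eps q_{\lambda e^{-2\eps}}[x],\qquad\lambda\in[0,\Lambda].
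\end{equation}
Put $t_l:=\Lambda e^{-2\eps(l+1)}$ for $l\ge0$, and $E:=\spn\{v_i:\mu_i<t_0\}$. By \eqref{eq:Phi} at $\lambda=\Lambda$, the map $\Phi$ is injective on $E$, and it maps $E$ into $V\cap H_0$. Hence $K(\Lambda/2)\le\dim E\le k$. Let $P$ be the $a$-orthogonal projection onto $\spn\{v_i:\mu_i\ge t_0\}$.

\emph{Step 1: removal of nearby poles.} Fix $l\ge1$, and write $\alpha=t_{l+1}$, $\beta=t_l$, and $s=1-\beta/t_0\ge c\eps$. Call an index $i$ \emph{near} if $\mu_i\in[t_{l+2},t_{l-1})$, and \emph{far} otherwise. Let $r_l$ be the number of near indices. The near modes lie in $E$, and $\sum_lr_l\le3k$.

Let $h(u)\in N_0$ be the vector with $\tau h(u)=u$. For $\lambda\in[\alpha,\beta]$, put
\[
x_\lambda(u):=h(u)+\sum_{i\text{ far}}c_i(\lambda)v_i,\qquad c_i(\lambda):=\frac{\lambda\,m(h(u),v_i)}{\mu_i-\lambda}.
\]
This vector is $q_\lambda$-orthogonal to all far modes. Every $x\in N_\lambda$ is the $a$-orthogonal sum of $x_\lambda(\tau x)$ and a combination $w$ of near modes. Since $\lambda m[w]\le Ca[w]\le Ca[x]$, we have
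\begin{equation}\label{eq:far}
\|x_\lambda(\tau x)\|_\lambda\le C\|x\|_\lambda.
\end{equation}
For $\lambda,\lambda'\in[\alpha,\beta]$ and far $i$,
\[
c_i(\lambda')-c_i(\lambda)=\rho_ic_i(\lambda)\quad\text{where}\quad\rho_i=\frac{\mu_i(\lambda'-\lambda)}{\lambda(\mu_i-\lambda')}.
\]
Here $|\lambda'-\lambda|\le C\eps\lambda$ and $|\mu_i-\lambda'|\ge c\eps\max(\mu_i,\lambda)$, so $(\mu_i+\lambda)\rho_i^2\le C\mu_i$. If $\mu_i\ge t_0$, then also $\mu_i-\lambda'\ge s\mu_i$, so $s\rho_i^2\le C\eps^2/s\le C\eps$. As $\sum_i\mu_ic_i(\lambda)^2\le a[x_\lambda(u)]$, we obtain
\begin{equation}\label{eq:lip}
\|x_{\lambda'}(u)\|_{\lambda'}\le C\|x_\lambda(u)\|_\lambda,\qquad
s\,a\big[P(x_{\lambda'}(u)-x_\lambda(u))\big]\le C\eps\|x_\lambda(u)\|_\lambda^2.
\end{equation}

\emph{Step 2: all but $r_l$ interface directions are well approximated.} Let $F:=\spn\{v_i:\mu_i<t_{l+2}\}$. Consider the pairs $(u,f)\in U\times F$ for which
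\[
y:=\Phi(x_\alpha(u)+f)-x_\beta(u)\in H_0
\]
has no component along any $v_i$ with $\mu_i<t_{l-1}$. These are $\dim F+r_l$ linear conditions, so the pairs form a space of dimension at least $p-r_l$. For such a pair, $y$ and $f$ are combinations of far modes. Thus \eqref{eq:Phi} at $\lambda=\beta$ reads
\[
q_\beta[x_\beta(u)]+q_\beta[y]\le e^\eps q_\alpha[x_\alpha(u)]+e^\eps q_\alpha[f].
\]
We have $q_\beta[y]\ge s\,a[Py]\ge0$, and $q_\alpha$ is negative definite on $F$. So $u=0$ forces $f=0$, and the vectors $u$ that occur form a subspace $U_l$ of codimension at most $r_l$.

The vector $x_\beta(u)+Py$ lies in $V+E$ and has interface value $u$. Hence $Y_{V+E}[x_\beta(u)]\le a[Py]$. Abbreviate $x_\alpha=x_\alpha(u)$ and $x_\beta=x_\beta(u)$. Their difference is a combination of far modes, so $q_\alpha[x_\alpha]=q_\alpha(x_\alpha,x_\beta)$ and $q_\beta[x_\beta]=q_\beta(x_\alpha,x_\beta)$. For $u\in U_l$, it follows by \eqref{eq:lip} that
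\begin{equation}\label{eq:good}
s\,Y_{V+E}[x_\beta]\le(e^\eps-1)a(x_\alpha,x_\beta)+(1-e^{-\eps})\beta m(x_\alpha,x_\beta)\le C\eps\|x_\beta\|_\beta^2.
\end{equation}

\emph{Step 3: the enlarged space.} Let $U_l^\perp$ be the orthogonal complement of $U_l$ for the Hilbert norm $u\mapsto\|x_\beta(u)\|_\beta$. Let $V'$ be the sum of $V+E$ and the spaces $x_\beta(U_l^\perp)$ over all $l\ge1$. Its order is at most $k+k+3k$. With $V'$ in place of $V+E$, the bound $sY_{V'}[x_\beta(u)]\le C\eps\|x_\beta(u)\|_\beta^2$ holds for all $u\in U$.

Let $\lambda\in[\alpha,\beta]$, $x\in N_\lambda$, and $u=\tau x$. Modulo $E$, the vector $x$ equals $x_\beta(u)+P(x_\lambda(u)-x_\beta(u))$. By \eqref{eq:far} and \eqref{eq:lip}, we get $sY_{V'}[x]\le C\eps\|x\|_\lambda^2$. Since $1-\lambda/\Lambda\le s+4\eps\le Cs$, this proves \eqref{eq:vec} for $\lambda\in(0,t_1]$. The case $\lambda=0$ follows by continuity. For $\lambda\in[t_1,\Lambda]$, we have $1-\lambda/\Lambda\le4\eps$ and $Y_{V'}[x]\le a[x-\Phi x]\le Ca[x]$.
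\end{proof}

\section{Dimension reduction}\label{sec:sdp}

Inequality \eqref{eq:trans} is not convex in $\Phi$, because $q_\Lambda$ is indefinite. However, transplantations can be composed, and the corresponding inequality for the generator of a semigroup is linear. This suggests the following method. Fix $0<\eta\le1/4$, and take all traces and singular values with respect to the inner product $a$.

\begin{enumerate}
\item Minimise $\tr R$ over linear maps $\Psi:H\to H_0$ and positive semidefinite forms $R$ on $H_0$, subject to
\begin{subequations}\label{eq:sdp}
\begin{align}
2a(\Psi x,x)+\eta a[x]&\ge0&&\text{for all }x\in H,\label{eq:s1}\\
2q_\Lambda(\Psi x,x)+\eta\|x\|_\Lambda^2&\ge0&&\text{for all }x\in H,\label{eq:s2}\\
2a(\Psi y,y)+R[y]&\ge(1-\eta)a[y]&&\text{for all }y\in H_0.\label{eq:s3}
\end{align}
\end{subequations}
This semidefinite program is feasible, as $\Psi=0$, $R=a$ shows. Any feasible pair whose value is less than the infimum plus $1/2$ will do.
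\item Put $\Phi:=e^{-t\Psi}$ with $t=8\ln(1/\eta)$. Use the SVD to write $\Phi|_{H_0}=\Phi_1+\Phi_2$, where $\Phi_1$ contains the singular values larger than $\eta$.
\item Return $V_\eta:=\Phi N_0+\range\Phi_1+\spn\{v_i:\mu_i<\Lambda/2\}$.
\end{enumerate}

The first lemma is a form of the generalised Kalman--Yakubovich--Popov lemma \cite{IH}. We include the short duality proof, in the manner of \cite{Ran}.

\begin{lemma}\label{lem:kyp}
Let $f_\lambda$ be a form on $H$, affine in $\lambda$, that is positive definite on $N_\lambda$ for every $\lambda\in[0,\Lambda]$. Then there is $\Psi:H\to H_0$ such that $f_\lambda[x]+2q_\lambda(\Psi x,x)>0$ for all $x\ne0$ and $\lambda\in\{0,\Lambda\}$.
\end{lemma}
\begin{proof}
As $\Psi$ varies, the two forms run through an affine space of pairs. Suppose that it misses the open cone of positive definite pairs. Then there are positive semidefinite matrices $Z_0,Z_\Lambda$, not both zero, whose trace pairing with the affine space is nonpositive. Diagonalise them simultaneously as
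\[
Z_0=\sum_i(1-\theta_i)z_iz_i^T,\qquad Z_\Lambda=\sum_i\theta_iz_iz_i^T,
\]
with linearly independent $z_i$ and $\theta_i\in[0,1]$. With $\xi_i=\theta_i\Lambda$, we get
\[
\sum_i\big(f_{\xi_i}[z_i]+2q_{\xi_i}(\Psi z_i,z_i)\big)\le0\qquad\text{for all }\Psi.
\]
The vectors $\Psi z_i\in H_0$ are arbitrary, so $z_i\in N_{\xi_i}$. Then $\sum_if_{\xi_i}[z_i]\le0$ contradicts the assumption.
\end{proof}

\begin{lemma}\label{lem:round}
For any feasible pair $(\Psi,R)$, the map $\Phi_1$ has rank at most $2\tr R$, and $\err(\Sigma_{V_\eta})\le24\eta\ln(1/\eta)$.
\end{lemma}
\begin{proof}
Let $j\le\dim H_0$ be a positive integer with $j\ge2\tr R$. Let $j$ independent vectors of $H_0$ evolve by $\dot y=-\Psi y$. The logarithmic derivative of their Gram determinant is $-2\sum_{i=1}^ja(\Psi y_i,y_i)$, where the $y_i$ are an $a$-orthonormal basis of their current span. By \eqref{eq:s3}, this is at most $\tr R-(1-\eta)j\le-j/4$. The singular values of $\Phi|_{H_0}$ therefore satisfy
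\[
\sigma_j^{2j}\le(\sigma_1\cdots\sigma_j)^2\le e^{-tj/4},
\]
so $\sigma_j\le e^{-t/8}=\eta$. This proves the rank bound.

Along a solution of $\dot x=-\Psi x$, the value $\tau x$ is constant. Inequalities \eqref{eq:s1} and \eqref{eq:s2} give
\[
\tfrac{d}{dt}a[x]\le\eta a[x],\qquad\tfrac{d}{dt}q_\Lambda[x]\le2\eta a[x]-\eta q_\Lambda[x].
\]
Put $\theta=\eta t$. Integration yields
\begin{equation}\label{eq:flow}
q_\lambda[\Phi x]\le e^\theta a[x]-\lambda e^{-\theta}m[x]
\end{equation}
for $\lambda=0$ and $\lambda=\Lambda$, and hence for all $\lambda\in[0,\Lambda]$.

Write $x=h+y$ with $h\in N_0$ and $y\in H_0$. Let $z$ be the component of $\Phi_2y$ along the modes with $\mu_i\ge\Lambda/2$, and define $\Phi'x:=\Phi x-z$. Then $\Phi'x\in V_\eta$ and $\tau\Phi'=\tau$. Also $a[z]\le\eta^2a[x]$ and $\Lambda m[z]\le2\eta^2a[x]$. By Young's inequality,
\[
a[\Phi'x]\le(1+\eta)a[\Phi x]+2\eta a[x],\qquad
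\lambda m[\Phi'x]\ge(1-\eta)\lambda m[\Phi x]-2\eta a[x].
\]
Together with \eqref{eq:flow}, this gives
\[
q_\lambda[\Phi'x]\le(1-\eta)q_\lambda[\Phi x]+2\eta a[\Phi x]+4\eta a[x]
\le e^{\theta+5\eta}a[x]-\lambda e^{-\theta-5\eta}m[x].
\]
Thus $\Phi'$ is a transplantation from $\Sigma^{\theta+5\eta}$ to $\Sigma_{V_\eta}$. By Corollary~\ref{cor:two}(ii), the error is at most $2\theta+10\eta\le24\eta\ln(1/\eta)$.
\end{proof}

\begin{theorem}\label{th:sdp}
There is an absolute constant $c>0$ such that, for every exterior $\Sigma$, every $\Lambda>0$, and every $\eta\in(0,1/4]$, the Ritz model $\Sigma_{V_\eta}$ has error at most $24\eta\ln(1/\eta)$ and order at most $11\,k_*(c\eta)$.
\end{theorem}
\begin{proof}
The error bound is in Lemma~\ref{lem:round}. Choose $c\le1/3$ with $3cC_1<1$, and put $k=k_*(c\eta)$. By Corollary~\ref{cor:two}(i), there is a Ritz model of order at most $k$ and error at most $\eps=3c\eta$. Let $V'$ be given by Lemma~\ref{lem:vec}. Then
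\[
f_\lambda[x]:=\eta\|x\|_\lambda^2-(1-\lambda/\Lambda)Y_{V'}[x]
\]
satisfies the assumption of Lemma~\ref{lem:kyp}. The resulting $\Psi$ satisfies \eqref{eq:s2} and
\[
2a(\Psi x,x)+\eta a[x]\ge Y_{V'}[x]\ge0,
\]
which contains \eqref{eq:s1}. On $H_0$ we have $Y_{V'}[y]=a[y]-a[\Pi y]$, where $\Pi$ is the $a$-orthogonal projection onto $V'\cap H_0$. Hence \eqref{eq:s3} holds with $R[y]=a[\Pi y]$, and $\tr R\le5k$.

The pair chosen in Step~1 of the method therefore has $\tr R<5k+1/2$. By Lemma~\ref{lem:round}, the rank of $\Phi_1$ is at most $10k$. The order of $\Sigma_{V_\eta}$ is at most this rank plus $K(\Lambda/2)\le k$.
\end{proof}

\section{Model problem}\label{sec:weyl}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected domain with smooth boundary. Let $\partial\Omega$ be the disjoint union of nonempty closed sets $\Gamma$ and $\Gamma_D$. The exterior is given by
\[
H=\{x\in H^1(\Omega):x|_{\Gamma_D}=0\},\qquad a[x]=\int_\Omega|\nabla x|^2,\qquad m[x]=\int_\Omega x^2,
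\]
and by the trace $\tau:H\to U=H^{1/2}(\Gamma)$.

In this section, models and interiors are defined on Hilbert spaces. Their forms are bounded, the stiffness forms of models and of coupled systems are coercive, and $\tilde\tau$ is bounded and onto $U$. The numbers $\lambda_j$ are the min--max values. A model of finite order thus keeps the whole interface and has finitely many internal variables. Lemma~\ref{lem:easy} and inequality \eqref{eq:test} remain valid for $\Sigma$ and such models, in either role, since their proofs use only finite-dimensional negative subspaces.

Identify $U$ with $N_0$, and use $a$ as the inner product. In the splitting $H=N_0\oplus H_0$, the form $m$ is represented by a compact operator $\left[\begin{smallmatrix}T_1&D^*\\D&T_0\end{smallmatrix}\right]$, and
\begin{equation}\label{eq:S}
S(\lambda)=I-\lambda T_1-\lambda^2D^*(I-\lambda T_0)^{-1}D.
\end{equation}
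Let $n(s)$ be the number of eigenvalues of $D^*D$ that exceed $s$.

For harmonic $h\in N_0$, the function $w=Dh$ solves $-\Delta w=h$ with $w|_{\partial\Omega}=0$, and $a[Dh]=\int_\Omega wh$. By the calculus of boundary problems \cite{BdM}, the forms $a[h]$ and $a[Dh]$ are given by classical pseudodifferential operators on $\Gamma$, whose principal symbols are computed in the half-space. There, at tangential frequency $\xi$ and depth $y$, we have $h=e^{-|\xi|y}$ and $w=ye^{-|\xi|y}/(2|\xi|)$. The two symbols are therefore $|\xi|$ and $1/(8|\xi|^3)$. The Weyl law for elliptic operators on a closed manifold \cite{Hor} gives
\begin{equation}\label{eq:n}
n(s)\sim\frac{\omega_{d-1}|\Gamma|}{(2\pi)^{d-1}}(8s)^{-(d-1)/4}\qquad\text{as }s\to0,
\end{equation}
where $\omega_{d-1}$ is the volume of the unit ball of $\R^{d-1}$.

\begin{theorem}\label{th:weyl}
For this exterior and fixed $\Lambda>0$,
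\[
k_*(\eps)\sim\frac{\omega_{d-1}|\Gamma|}{(2\pi)^{d-1}}\left(\frac{\Lambda^2}{64\,\eps}\right)^{(d-1)/4}\qquad\text{as }\eps\to0.
\]
\end{theorem}
\noindent For $d=3$, this reads $k_*(\eps)\sim|\Gamma|\Lambda/(32\pi\sqrt\eps)$. The volume of $\Omega$ does not appear. Without discretisation of the interface, no sequence of models converges exponentially in the order.

\begin{proof}
We show that $k_*(\eps)\sim n(8\eps/\Lambda^2)$. Fix $\delta\in(0,1)$, and let $\eps$ be small.

\emph{Lower bound.} Fix $\ell\in(0,\Lambda)$ so that $\ell$ and $\ell/2$ are not poles of $\Sigma$. Let $\tilde\Sigma$ have order $k$ and error at most $\eps$. After multiplying $\tilde m$ by a factor arbitrarily close to one, and replacing $\eps$ by $\eps+\eps^2$, we may assume that $\ell$ and $\ell/2$ are not poles of $\tilde\Sigma$ either.

Let $\lambda\in\{\ell/2,\ell\}$. Apply \eqref{eq:test} at $e^{2\eps}\lambda$, and then at $\lambda$ with the two models interchanged. The first application gives
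\[
\tilde K(\lambda)+\nu\big(e^\eps\tilde S(\lambda)-S(e^{2\eps}\lambda)\big)\le K(\Lambda),
\]
and the second gives $\nu(e^\eps S(e^{-2\eps}\lambda)-\tilde S(\lambda))\le\tilde K(\lambda)$. Hence
\[
e^{-\eps}S(e^{2\eps}\lambda)\le\tilde S(\lambda)\le e^\eps S(e^{-2\eps}\lambda)
\]
as forms on a subspace of codimension at most $2K(\Lambda)$. The same argument applies to small $\lambda>0$, and by continuity to $\lambda=0$.

The two bounds equal $S(\lambda)\mp\eps(S(\lambda)-2\lambda S'(\lambda))+O(\eps^2)$, and $S(\lambda)-2\lambda S'(\lambda)-I$ is compact by \eqref{eq:S}. Thus
\begin{equation}\label{eq:three}
\big|\tilde S(\lambda)[u]-S(\lambda)[u]\big|\le(1+\delta)\eps\,a[u],\qquad\lambda\in\{0,\ell/2,\ell\},
\end{equation}
on a subspace whose codimension is bounded independently of $\eps$ and of $\tilde\Sigma$. By \eqref{eq:S},
\[
2S(\ell/2)-S(0)-S(\ell)=\tfrac{\ell^2}{2}D^*(I-\ell T_0)^{-1}(I-\tfrac\ell2T_0)^{-1}D.
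\]
This is at least $\frac{\ell^2}2D^*D$ on a subspace of codimension at most $K(\Lambda)$. The same second difference of $\tilde S$ has rank at most $k$. Combining these facts with \eqref{eq:three}, we obtain $\frac{\ell^2}2a[Du]\le4(1+\delta)\eps\,a[u]$ on a subspace of codimension $k+O(1)$. Therefore
\[
k\ge n\big(8(1+\delta)\eps/\ell^2\big)-O(1).
\]
Let $\eps\to0$, and then $\delta\to0$ and $\ell\to\Lambda$.

\emph{Upper bound.} Put $L=(1+\delta)\Lambda$. Let $E$ be the span of the eigenvectors of $T_0$ with eigenvalues above $\delta^2/L$, and let $P$ be the projection onto $H_0\ominus E$. Define $s$ by
\[
sL^2\Big(\frac12+\frac\delta{1-\delta}\Big)^2=2\eps.
\]
For $j\ge0$, let $U_j$ be the span of the eigenvectors of $D^*D$ with eigenvalues above $s\delta^{-2j}$. Put
\[
W:=\sum_{j\ge0}T_0^jPD\,U_j,\qquad V:=\{u+\tfrac L2PDu:u\in N_0\}+E+W.
\]
Let $\lambda\in[0,L]$, and write $x\in H$ as $u+w+y$ with $u\in N_0$, $w\in E$, and $y\in\range P$. As a function of $y$, the value $q_\lambda[x]$ is minimised at
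\[
y_\lambda=\sum_{j\ge0}\lambda^{j+1}T_0^jPDu.
\]
The distance from $T_0^jPDu$ to $W$ is at most $(\delta/L)^j\sqrt{s\,a[u]}$. Since $|\lambda-L/2|\le L/2$, the squared distance from $y_\lambda$ to $\frac L2PDu+W$ is at most $2\eps\,a[u]$. Replace $y$ by the point of this affine space nearest to $y_\lambda$. This defines a linear map $\Phi_\lambda:H\to V$ with
\[
\tau\Phi_\lambda=\tau,\qquad q_\lambda[\Phi_\lambda x]\le q_\lambda[x]+2\eps\,a[x].
\]

Now take the model $\tilde\Sigma=(V,e^{-\eps}a,m,\tau)$. Its eigenvalues are at least $e^{-\eps}\lambda_j(\I,\Sigma)$. For $\lambda\le\Lambda$ we have $e^\eps\lambda\le L$, and so
\[
\tilde q_\lambda[\Phi_{e^\eps\lambda}x]\le e^\eps a[x]-\lambda m[x].
\]
The argument of Lemma~\ref{lem:easy} gives $\lambda_j^\Lambda(\I,\tilde\Sigma)\le e^\eps\lambda_j^\Lambda(\I,\Sigma)$. Hence $\err(\tilde\Sigma)\le\eps$. By \eqref{eq:n}, the order is at most
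\[
\dim E+\sum_{j\ge0}n(s\delta^{-2j})\le\dim E+n(s)+C_\Omega\, s^{-(d-1)/4}\sum_{j\ge1}\delta^{j(d-1)/2}.
\]
The space $E$ does not depend on $\eps$, and $s/\eps\to8/\Lambda^2$ as $\delta\to0$. Letting first $\eps$ and then $\delta$ tend to zero completes the proof.
\end{proof}

\section{Conclusions}

For a positive definite exterior, every model that bounds the eigenvalues below $\Lambda$ from above for all semidefinite interiors is dominated by tangential pole interpolation in $[0,\Lambda]$. Hence the search for the best such model can be restricted to interpolation spaces without any loss. For general models, the loss is at most a factor of three in the error. Convex optimisation comes within a factor of eleven of the optimal order, with a logarithmic loss in the error. For the Laplace operator with a smooth closed interface, the optimal order is governed to leading order by the area of the interface.

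These results have limitations. Theorem~\ref{th:main} does not give an algorithm for the best points and directions, and we do not know whether the logarithm in Theorem~\ref{th:sdp} can be removed. The semidefinite program has the size of the exterior, so a large problem would first have to be reduced by a method such as CPI. No numerical experiments are reported. Finally, the lower bounds concern the worst case over all interiors, and a restricted family of interiors may admit smaller models.

\end{document}
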